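# Exactly Invariant Encoders in Latent Causal Invariant Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent causal invariant model, a decoder turns a causal factor $S\in\mathbb R^{q_s}$ and a spurious factor $Z\in\mathbb R^{q_z}$ into a signal that is observed with noise. Identifiability theorems separate $S$ from $Z$ in the noise-free signal, which a predictor never sees. We ask whether an encoder of the noisy input can have a distribution that depends on $S$ alone. For Gaussian noise and generic wide ReLU decoders of any depth, the input dimension $n$ decides the answer, at every noise level. If $n\le q_s+2q_z$, removing $Z$ also removes all information about $S$. If $q_s+2q_z<n\le 2q_s+2q_z$, some information can be kept, but some values of $S$ must become indistinguishable. If $n>2q_s+2q_z$, an encoder can output $S$ plus noise that is exactly independent of $(S,Z)$. We characterize all piecewise affine decoders that admit such an encoder, and determine the attainable error covariances in the small-noise limit.

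## 1 Introduction

Out-of-distribution prediction calls for representations that keep the causes of the label and discard whatever is only correlated with them. Sun et al. (2020) formalize this with the Latent Causal Invariance Model (LaCIM). The label $Y$ is generated from a latent $S$, and the input is $X=f(S,Z)+\text{noise}$. A confounder correlates $S$ with $Z$ in a way that changes across environments. One of their two guiding questions is whether the learned causal factor can be disentangled from $Z$.

Their answer concerns $f^{-1}$ on the image of $f$, after the noise has been removed from the data *distribution* by deconvolution. A single test input cannot be deconvolved. The estimate of $S$ computed from it has an error whose law may depend on $Z$, and the spurious correlation then affects the prediction again.

We therefore ask: **if the decoder is known, can any encoder of the noisy input be exactly free of the spurious factor?** Such an encoder would give the invariant representation that invariant risk minimization searches for (Proposition 4.2). We answer the question for piecewise affine decoders and Gaussian noise.

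Our results are as follows. **(i) For generic ReLU decoders**, there are two sharp thresholds in the input dimension (Theorem 4.3). **(ii) For arbitrary piecewise affine decoders**, two linear-algebraic conditions are necessary and sufficient for recovering $S$ up to independent noise (Theorem 4.4). **(iii) For approximate invariance**, there is again a threshold, at twice the latent dimension (Theorem 4.5). **(iv) For inference**, an explicit encoder approaches the covariance lower bound. Its error can be made exactly Gaussian only when $S$ is an affine function of the signal (Theorem 4.6).

## 2 Related Work

Identifiability results for latent generative models (Khemakhem et al., 2020; Sun et al., 2020), including those for piecewise affine decoders (Kivva et al., 2022; Wu, 2026), treat noise by deconvolution. They do not control the law of an encoder applied to one noisy input. Invariance methods seek invariant residuals (Peters et al., 2016) or invariant representations (Arjovsky et al., 2019; Veitch et al., 2021). Rosenfeld et al. (2021) and Kamath et al. (2021) show that training can miss the desired invariant predictor when it exists. Our question is whether one exists.

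The closest statistical work is on nuisance parameters. An informative invariant encoder makes $s$ *verifiable* in the sense of Linnik (1968), a notion that Palamodov (1968) studied for univariate normal samples. Exactly similar tests for a fixed hypothesis go back to Wijsman (1958) and Linnik (1968). Van Garderen and van Giersbergen (2020) treat a union of two lines. We need one kernel that works for all values of $s$ at once. This is an exact comparison of experiments, a problem solved for linear normal models by Hansen and Torgersen (1974). Lou et al. (2024) note how few exact comparisons are known, and obtain mostly approximate ones from signed kernels. To our knowledge, neither our criterion nor our thresholds for invariance have appeared before.

Several tools are borrowed:

- Analytic continuation and ideals of functions are the methods of Linnik and Palamodov.
- Splitting a Gaussian observation into independent copies follows Rasines and Young (2023) and Leiner et al. (2021).
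- Cancelling real noise with imaginary noise is classical; see Stefanski (1989).
- The dimension count behind $n>2q$ is Whitney's. Puthawala et al. (2022) use it for injectivity of ReLU networks.
- The local limit argument at a kink is in the spirit of Hirano and Porter (2012).

## 3 Preliminaries

**Problem Setting.** Let $q_s,q_z\ge1$, $q=q_s+q_z$ and $n\ge q$, and write $v=(s,z)$. The model is
$$X=f(S,Z)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\qquad Y\sim p(y\mid S).$$
The noises in $X$ and $Y$ are independent of each other and of $(S,Z)$. An environment is any law of $(S,Z)$. The decoder $f$ and the level $\sigma>0$ are known and shared by all environments.

**Piecewise Affine Decoders.** The closures of nonempty open convex polyhedra $\Omega_1,\dots,\Omega_N$ cover $\mathbb R^q$. On $\overline\Omega_i$, the decoder equals an injective affine map $f_i$. The *sheet* $A_i=f_i(\mathbb R^q)$ extends the $i$-th piece beyond its region. Let $V_i$ be its direction space, and define $\ell_i$ on $A_i$ by $\ell_i(f_i(s,z))=s$.

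For nonempty $I\subseteq\{1,\dots,N\}$, put $A_I=\bigcap_{i\in I}A_i$ and $V_I=\bigcap_{i\in I}V_i$. A *probe* for $I$ is an affine map $\mathbb R^n\to\mathbb R^{q_s}$ that equals $\ell_i$ on $A_i$ for every $i\in I$. If one exists, we call $I$ *probed*, and fix a probe $L_I$ with linear part $B_I$. When $A_I\ne\emptyset$, we take the unique probe whose linear part vanishes on $(\sum_{i\in I}V_i)^\perp$. Singletons are always probed, and for them we write $L_i,B_i$.

**ReLU Networks.** Fix $\alpha\in[0,1)$, a depth $H\ge1$ and the widths. Set $h^0=v$ and
$$g^l=W^lh^{l-1}+b^l,\qquad h^l=\max(g^l,\alpha g^l),\qquad f=W^{H+1}h^H+b^{H+1}.$$
A *pattern* $\pi$ assigns to each hidden unit $j$ a slope $\pi_j$, equal to $1$ (active) or $\alpha$. It defines affine maps $g_\pi,h_\pi,f_\pi$ on all of $\mathbb R^q$. Its region $\Omega_\pi$ is the set where the preactivations $g_{\pi,j}$ have the corresponding strict signs. A pattern is *wide* if every hidden layer has at least $2q+1$ active units. The network is *wide* if every pattern with a nonempty region is wide.

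## 4 Methodology

Section 4.1 defines invariant encoders, Section 4.2 determines when they exist, and Section 4.3 describes the construction and its accuracy. All proofs are in Section 6.

### 4.1 Invariant Encoders

An *encoder* is a Markov kernel that draws a code $U$ from $X$, as in a variational auto-encoder. Deterministic maps are included. Let $Q_a$ be the law of $U$ when $X\sim\mathcal N(a,\sigma^2I_n)$.

**Definition 4.1.** An encoder is *invariant* if $Q_{f(s,z)}=R_s$ does not depend on $z$. An invariant encoder is

- *informative* if $s\mapsto R_s$ is not constant;
- *faithful* if $s\mapsto R_s$ is injective;
- *additive* if $R_s$ is the law of $s+\eta$ for a fixed random vector $\eta$.

Additive encoders are faithful, and faithful encoders are informative. Invariance in this sense is the same as stability of the prediction rule.

**Proposition 4.2 (Invariant prediction).** *Consider all environments in which $S$ has a given positive density. An invariant encoder gives $(U,Y)$ the same law in all of them.*

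*Conversely, let $Y=f_y(S)+\varepsilon_y$, where $f_y$ is injective and the characteristic function of $\varepsilon_y$ is almost everywhere nonzero. If one conditional law $P(Y\mid U)$ holds in all these environments, then the encoder is invariant.*

An additive encoder gives more. If $f_y$ is affine, the residual $Y-f_y(U)$ has the same law in every environment, even when the law of $S$ changes.

### 4.2 Existence Analysis

**Theorem 4.3 (Two thresholds).** *For Lebesgue-almost every parameter for which the network is wide, and for every $\sigma>0$:*

1. *If $n\le q_s+2q_z$, no invariant encoder is informative.*
2. *If $q_s+2q_z<n\le2q$, an informative invariant encoder exists, but none is faithful.*
3. *If $n>2q$, an additive encoder exists.*

For $q_s=q_z=2$, the decoder can be injective from $n=4$. Informative encoders first appear at $n=7$, and faithful ones at $n=9$.

Wideness is typical. Take independent centered Gaussian parameters, a fixed depth and a common width $w$. There are polynomially many regions in $w$. By sign symmetry, the number of active units of a layer on each cell cut out by that layer is $\mathrm{Binomial}(w,1/2)$. A union bound shows that the network is wide with probability tending to one.

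The negative statements are not caused by a failure of injectivity. Take a generic wide network with one hidden layer, and let the first $q$ rows of $W^2$ be close to $(W^1)^{\mathsf T}$. The first $q$ outputs then form a strongly monotone map. So for every $n\ge q$, the decoder is bi-Lipschitz on a parameter set of positive measure.

The obstruction is that Gaussian smoothing extends invariance from each piece to its whole sheet. For example, $f(s,z)=(s+\max(z,0),z)$ is a bijection, but its two pieces satisfy $f_2(s,z)=f_1(s+z,z)$. This forces $R_s=R_{s+z}$ for all $s,z$.

**Extension to all piecewise affine decoders.** The following criterion needs no genericity.

**Theorem 4.4 (Additive encoders).** *For any $\sigma>0$, a piecewise affine decoder admits an additive encoder if and only if*

- **(P1)** *every $I$ with $A_I\neq\emptyset$ is probed;*
- **(P2)** *$B_i=B_j$ on $V_i\cap V_j$ for all $i,j$.*

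Thus sheets that meet must share a probe, and sheets with a common direction must agree on how $s$ changes along it.

**Extension to approximate invariance.** Define the *leakage* of an encoder as $\sup_{s,z,z'}d_{\rm TV}(Q_{f(s,z)},Q_{f(s,z')})$. For encoders with error of order $\sigma$, allowing vanishing leakage saves only one dimension.

**Theorem 4.5 (Approximate invariance).** *For almost every parameter for which the network is wide:*

1. *Let $n<2q$ and $C>0$. There is $c>0$ such that, for all small $\sigma$, every encoder with $\inf_{s,z}Q_{f(s,z)}(|U-s|\le C\sigma)\ge2/3$ has leakage at least $c$.*
2. *Let $n=2q$ and let $f$ be injective. There are $c,C>0$ such that, for all small $\sigma$, some encoder has $\sup_{s,z}d_{\rm TV}(Q_{f(s,z)},\mathcal N(s,C\sigma^2I))\le e^{-c/\sigma^2}$.*

When $f$ is bi-Lipschitz, part 1 applies to the maximizer of $p(x\mid s,z)$, on which Sun et al. base their test-time inference.

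### 4.3 Inference

The additive encoder starts from three steps.

1. Split $X$ into two copies that are independent given $(S,Z)$.
2. Use the first copy to select a probe for all nearby sheets.
3. Apply that probe to the second copy, and add noise so that the error law does not depend on the selection.

This is exact unless the first copy misses the true sheet. We cancel the effect of that event with a signed kernel. A small exponential tail in $\eta$ keeps the sum of the two kernels nonnegative.

**Theorem 4.6 (Price of invariance).** *Assume (P1) and (P2), and let $I$ range over the sets with $A_I\ne\emptyset$.*

1. *Every additive encoder with finite variance has $\operatorname{Cov}(\eta)\succeq\sigma^2B_IB_I^{\mathsf T}$ for all $I$.*
2. *Let $\Sigma\succ B_IB_I^{\mathsf T}$ for all $I$. There is $c>0$ such that, for all small $\sigma$, some additive encoder has $\operatorname{Cov}(\eta)=\sigma^2\Sigma+O(e^{-c/\sigma^2})$ and $d_{\rm TV}(\eta,\mathcal N(0,\sigma^2\Sigma))\le e^{-c/\sigma^2}$.*
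3. *If an additive encoder has $\mathbb Ee^{\theta\cdot\eta}<\infty$ for every $\theta$, then a single affine map $L$ satisfies $L(f(s,z))=s$ everywhere.*

A generic network with one hidden layer has no such $L$, because kinks along distinct hyperplanes cannot cancel. When it is wide and $n>2q$, the error can therefore be exponentially close to Gaussian, but it cannot be Gaussian.

## 5 Conclusions & Discussions

Knowing the invariant mechanisms of a LaCIM does not guarantee an informative invariant representation of its inputs. For generic wide ReLU decoders, one exists exactly when $n>q_s+2q_z$. It can determine the causal factor exactly when $n>2q_s+2q_z$.

These results assume Gaussian noise and a known piecewise affine decoder. The encoders we construct are stochastic, and their formulas sum over sets of linear regions. We make no claim about computational cost or empirical performance.

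## 6 Supplementary Materials

Write $\iota=\sqrt{-1}$, and let $\xi\sim\mathcal N(0,I_n)$ be independent of everything else. We repeatedly use that Gaussian smoothing of a bounded measurable function is real analytic and has bounded gradient.

### 6.1 Proof of Proposition 4.2

Given $(S,Z)$, the variables $U$ and $Y$ are independent, with laws $R_S$ and $p(\cdot\mid S)$. This proves the first claim.

For the converse, fix $z,z'$ and a ball $B$. In environment 1, let $Z=z$. In environment 2, let $Z=z'$ when $S\in B$, and $Z=z$ otherwise. All the $Q_a$ are mutually absolutely continuous, so $r=dP^2_U/dP^1_U$ exists.

A common conditional law gives $P^2_{U,Y}=r(U)P^1_{U,Y}$. Restrict to an event $\{U\in D\}$, deconvolve $\varepsilon_y$ and invert $f_y$. This gives $P^2_{U,S}=r(U)P^1_{U,S}$. The two laws coincide on $\{S\notin B\}$, so $r=1$ almost everywhere. Hence $Q_{f(s,z')}(D)=Q_{f(s,z)}(D)$ for almost every $s\in B$, and by continuity for every $s\in B$. ∎

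### 6.2 Auxiliary Lemmas

**Lemma 6.1 (Continuation).** *Suppose every fibre $\{s\}\times\mathbb R^{q_z}$ meets some $\Omega_i$. Then an invariant encoder satisfies $Q_{f_i(s,z)}=R_s$ for all $i$ and all $(s,z)\in\mathbb R^q$. Each function $s\mapsto R_s(D)$ is analytic with bounded gradient.*

*Proof.* If $(s_0,z_0)\in\Omega_j$, then $R_s(D)=Q_{f_j(s,z_0)}(D)$ for $s$ near $s_0$. So $R_s(D)$ is analytic everywhere. The analytic functions $Q_{f_i(s,z)}(D)$ and $R_s(D)$ agree on $\Omega_i$, hence on $\mathbb R^q$. The first of them has bounded gradient. ∎

**Lemma 6.2 (Imaginary noise).** *Let $F$ be entire on $\mathbb C^n$ and real on $\mathbb R^n$, with $|F(x+\iota t)|\le Ce^{b|t|^2}$ for some $b<1/(2\sigma^2)$. Then $\check F(x)=\mathbb EF(x+\iota\sigma\xi)$ is real and bounded, and $\mathbb E\check F(a+\sigma\varepsilon)=F(a)$.*

*Proof.* The growth bound gives boundedness, and the symmetry $\xi\mapsto-\xi$ makes $\check F$ real. The law of $\varepsilon+\iota\xi$ is unchanged under multiplication by $e^{\iota\theta}$. Average over $\theta$ and apply the mean value property. ∎

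**Lemma 6.3 (Polynomial weights).** *Let $\Delta$ be a real polynomial on $\mathbb R^{q_s}$ that vanishes on $\ell_i(A_I)$ whenever $i\in I$ and $I$ is not probed. Then there are an integer $M\ge1$ and real polynomials $p_J$, indexed by the probed sets $J$ with $A_J\ne\emptyset$, such that on each sheet $A_i$,*
$$p_J=0\ \text{ if } i\notin J,\qquad \sum_Jp_J=(\Delta\circ\ell_i)^M .$$

*Proof.* In $\mathbb R[a,s]$, let $\mathfrak a_0$ be the ideal of polynomials that vanish on the graphs of all the $\ell_i$. Let $\mathfrak a_J$ be the ideal of those that vanish on $A_i\times\mathbb R^{q_s}$ for all $i\notin J$. Consider a common complex zero $(a,s)$ of these ideals.

If a point lies outside the complexifications of finitely many real affine subspaces, some product of real affine functions vanishes on the subspaces but not at the point. This has two consequences. First, $(a,s)$ lies on the complexified graph of some $\ell_i$. Second, the set $I=\{j:a\in A_j^{\mathbb C}\}$, which contains $i$ and has $\operatorname{Re}a\in A_I$, is not probed. Hence $\Delta(s)=0$.

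By Hilbert's Nullstellensatz, $\Delta^M=P_0+\sum_JP_J$ for some $M$, with $P_0\in\mathfrak a_0$ and $P_J\in\mathfrak a_J$. Take $p_J(a)=P_J(a,L_Ja)$. ∎

**Gaussian weights.** Let $d_i(x)=\operatorname{dist}(x,A_i)$ and $D_I=\max_{i\in I}d_i$. Each $d_i^2$ is a quadratic polynomial, so for $\rho>0$ the functions
$$\omega_I=\prod_{i\in I}e^{-d_i^2/2\rho^2}\prod_{i\notin I}\big(1-e^{-d_i^2/2\rho^2}\big)$$
are entire. Their sum over all subsets $I$ is one, and $\omega_I=0$ on $A_i$ unless $i\in I$. For nonempty $I$,
$$|\omega_I(x+\iota t)|\le2^N\exp\Big(\frac{N|t|^2-D_I(x)^2}{2\rho^2}\Big).\tag{1}$$

### 6.3 Proof of Theorems 4.4 and 4.6

**Necessity.** Let an additive encoder be given, and let $\varphi$ be the characteristic function of $\eta$. The analytic function $F_\theta(a)=\int e^{\iota\theta\cdot u}Q_a(du)$ equals $\varphi(\theta)e^{\iota\theta\cdot\ell_i(a)}$ on $f_i(\Omega_i)$, hence on $A_i$. Therefore
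$$Q_a\text{ is the law of }\ell_i(a)+\eta\qquad\text{for all }a\in A_i.\tag{2}$$

Let $a\in A_I$. By (2), the values $\ell_i(a)$ agree for $i\in I$. For small $\theta$ we have $F_\theta(a)\ne0$, and
$$\operatorname{Im}\big(\nabla F_\theta(a)/F_\theta(a)\big)\cdot w=\theta\cdot B_iw\qquad(w\in V_i,\ i\in I).$$
Letting $\theta$ run through a basis of small vectors produces a probe for $I$. This proves (P1).

Suppose $w\in V_i\cap V_j$ and $B_iw\ne B_jw$. Pick $a_i\in A_i$ and $a_j\in A_j$. By (2), $d_{\rm TV}(Q_{a_i+tw},Q_{a_j+tw})\to1$ as $t\to\infty$. But this distance is at most that between $\mathcal N(a_i,\sigma^2I)$ and $\mathcal N(a_j,\sigma^2I)$, which is less than one. This proves (P2).

**Covariance bound.** Let $X$ have mean $a\in A_I$, and put $B=\operatorname{Cov}(U,X)/\sigma^2$. The Gaussian likelihood ratio is differentiable in $L^2$, so the derivative of $\mathbb EU$ in a direction $w$ is $Bw$. By (2), $B=B_I$ on $\sum_{i\in I}V_i$. Hence
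$$\operatorname{Cov}(U)\succeq\sigma^2BB^{\mathsf T}\succeq\sigma^2B_IB_I^{\mathsf T},$$
which is Theorem 4.6(1).

**Light tails.** By Hölder's inequality, the function
$$a\mapsto\log\int e^{\theta\cdot u}Q_a(du)+\frac{|a|^2}{2\sigma^2}$$
is convex. Suppose $a\in A_j$ and $a=\frac1N\sum_ia_i$ with $a_i\in A_i$. Apply convexity and (2), and cancel the finite term $\log\mathbb Ee^{\theta\cdot\eta}$. It follows that $\theta\cdot(\ell_j(a)-\frac1N\sum_i\ell_i(a_i))$ is bounded above in $\theta$. So $\ell_j(a)=\frac1N\sum_i\ell_i(a_i)$.

Since $f$ is continuous, all sheets lie in $f(0)+\sum_iV_i$. The averaging map from $\prod_iA_i$ to this space is affine and onto. The affine function $\frac1N\sum_i\ell_i(a_i)$ is constant on one of its fibres, hence on each. It therefore descends to an affine map, which equals $\ell_j$ on every $A_j$. This is Theorem 4.6(3).

**Sufficiency.** Assume (P1) and (P2). Fix $\Sigma$ as in Theorem 4.6(2), and $\beta\in(0,1)$ such that $B_JB_J^{\mathsf T}\preceq(1-\beta)\Sigma$ whenever $A_J\ne\emptyset$. Put
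$$\Theta=\sigma^2\Sigma,\qquad\rho^2=2(N+1)\sigma^2/\beta.$$
Let $\gamma$ be the density of $\mathcal N(0,\Theta)$, and let $\lambda(u)\propto e^{-|u|/\tau}$ be a probability density with $\tau\ge1$. The error $\eta$ will have density
$$k=(1-\delta)\gamma+\delta\,\gamma*\lambda .$$
We treat two regimes together:

- **(A)** $\sigma\le1$, $\tau=1$ and $m=\sigma^{-q_s}$, with $\delta\in(0,1)$ chosen below.
- **(B)** $\sigma$ is arbitrary and fixed, $\delta=1$ and $m=1/\tau$.

Constants $C$ depend only on $f$ and $\Sigma$, and in regime (B) also on $\sigma$.

*Step 1: geometry.* The quadratic $\sum_{i\in I}d_i^2$ attains its minimum. So there is $\kappa>0$ such that $D_I(y)\le\kappa$ implies $A_I\ne\emptyset$. Let $J(y)=\{i:d_i(y)\le\kappa\}$. If this set is empty, let $J(y)$ consist instead of the smallest index of a nearest sheet.

The orthogonal projections onto the spaces $V_i^\perp$, $i\in I$, have common kernel $V_I$. Hence
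$$\operatorname{dist}(y,V_I)\le C(1+D_I(y)).\tag{3}$$
Let $j\in J(y)$ index a nearest sheet. By (P2), $B_{J(y)}-B_i$ vanishes on $V_i\cap V_j$. So (3) gives
$$|L_{J(y)}y-L_iy|\le C(1+d_i(y))\qquad\text{for every }i.\tag{4}$$

*Step 2: a positive kernel.* Put $\rho_0^2=\rho^2-\sigma^2$ and
$$X'=X+\rho_0\xi,\qquad X''=X-(\sigma^2/\rho_0)\xi.$$
If $X\sim\mathcal N(a,\sigma^2I)$, these are independent Gaussians with mean $a$. Their covariances are $\rho^2I$ and $\sigma_*^2I$, where $\sigma_*^2=\sigma^2\rho^2/\rho_0^2<\sigma^2/(1-\beta)$.

With $J=J(X')$, define $U_0=L_JX''+\eta_1+\eta_2$. Given $(X',X'')$, we draw $\eta_1\sim\mathcal N(0,\Theta-\sigma_*^2B_JB_J^{\mathsf T})$. Independently, $\eta_2$ is drawn from $\lambda$ with probability $\delta$ and is zero otherwise. Writing $\phi_\rho$ for the density of $\mathcal N(0,\rho^2I_n)$, the density of $U_0$ is
$$\int\phi_\rho(a-y)\,k(u-L_{J(y)}a)\,dy.\tag{5}$$

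Let $K_0(u\mid x)$ be the density of $U_0$ given $X=x$. By (4),
$$\mathbb E\big[\,|L_JX''+\eta_1-L_ix|\ \big|\ X=x\big]\le C(1+d_i(x)).$$
Since $\lambda(u+u')\ge\lambda(u)e^{-|u'|}$, Jensen's inequality gives
$$K_0(u\mid x)\ge\delta\,\lambda(u-L_ix)\,e^{-C(1+d_i(x))}\qquad\text{for every }i.\tag{6}$$

*Step 3: a signed correction.* By (P1), Lemma 6.3 applies with $\Delta=1$. For given $I$ and $y$, let $w$ be the orthogonal projection of $y$ onto $V_I$, and pick $i\in I$. By (P2), $B_iw$ does not depend on this choice. Define
$$E_y(a,u)=\phi_\rho(a-y)\sum_{I\not\subseteq J(y)}\omega_I(a)\sum_Jp_J(a-w)\Big[k\big(u-L_J(a-w)-B_iw\big)-k\big(u-L_{J(y)}a\big)\Big].$$
This is entire in $a$. We claim that
$$\phi_\rho(a-y)\,k(u-L_{J(y)}a)+E_y(a,u)=\phi_\rho(a-y)\,k(u-\ell_j(a))\qquad(a\in A_j).\tag{7}$$

To see this, insert $1=\sum_I\omega_I(a)$ in the first term. Only sets $I\ni j$ contribute.

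- If $I\subseteq J(y)$, then $L_{J(y)}a=\ell_j(a)$.
- If $I\not\subseteq J(y)$, note that $a-w\in A_j$. The weights $p_J(a-w)$ sum to one, so the terms $k(u-L_{J(y)}a)$ cancel. Each remaining nonzero term has $j\in J$, and then $L_J(a-w)+B_iw=\ell_j(a)$.

This proves (7). Now set
$$K_1(u\mid x)=\int\mathbb E\,E_y(x+\iota\sigma\xi,u)\,dy.$$

*Step 4: the correction is dominated.* For $\zeta=\zeta_1+\iota\zeta_2$,
$$|k(u+\zeta)-\delta(\gamma*\lambda)(u)|\le Cm(1+|\zeta|)\lambda(u)\exp\big(|\zeta_1|+\tfrac12\zeta_2^{\mathsf T}\Theta^{-1}\zeta_2\big).\tag{8}$$
Indeed, $|\gamma(u+\zeta)|=\gamma(u+\zeta_1)\exp(\frac12\zeta_2^{\mathsf T}\Theta^{-1}\zeta_2)$ and $\gamma*\lambda\le C\lambda$. In regime (A), use $\gamma\le C\sigma^{-q_s}\lambda$ and the triangle inequality. In regime (B), integrate $\nabla k=\gamma*\nabla\lambda$ from $u$ to $u+\zeta$, using $|\nabla\lambda|\le\lambda/\tau$.

Consider the term of $E_y$ indexed by $I$, at $a=x+\iota t$. Put $r=|x-y|+D_I(x)$. Then $r\ge D_I(y)>\kappa$, because $I\not\subseteq J(y)$.

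Both values of $k$ in this term have the form $k(u-L_ix+\zeta)$. The real part $\zeta_1$ is $(L_i-L_J)(x-w)$ or $(L_i-L_{J(y)})x$. By (3) and (4), $|\zeta_1|\le C(1+r)$. The imaginary part $\zeta_2$ is $-B_Jt$ or $-B_{J(y)}t$, so $\zeta_2^{\mathsf T}\Theta^{-1}\zeta_2\le(1-\beta)|t|^2/\sigma^2$. Also $|p_J(a-w)|\le C(1+r+|t|)^C$.

By (1) and (8), the modulus of the term is at most
$$Cm\rho^{-n}\lambda(u-L_ix)\,e^{-r^2/4\rho^2+Cr}\,(1+|t|)^C\,e^{(1-\beta/2)|t|^2/2\sigma^2}.\tag{9}$$
At $t=\sigma\xi$, the product of the last two factors has expectation at most $C$. By (6), $\lambda(u-L_ix)\le C\delta^{-1}e^{Cr}K_0(u\mid x)$. Finally,
$$-\frac{r^2}{4\rho^2}+Cr\le C'-\frac{\kappa^2}{16\rho^2}-\frac{|x-y|^2}{16\rho^2}.$$
Integrating over $y$ and summing over $I$ gives
$$|K_1|\le C\,\frac m\delta\,e^{-\kappa^2/16\rho^2}K_0.$$
In regime (A), take $\delta=e^{-\kappa^2/32\rho^2}$ and $\sigma$ small. In regime (B), take $\tau$ large. In both cases $K_0+K_1\ge0$.

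*Step 5: conclusion.* For every complex $\zeta$ we have $\int k(u+\zeta)\,du=1$. Hence $\int K_1\,du=0$, and $K_0+K_1$ is a Markov kernel. Bound (9) justifies both Fubini's theorem and Lemma 6.2, so
$$\mathbb EK_1(u\mid a+\sigma\varepsilon)=\int E_y(a,u)\,dy.$$
By (5) and (7), the code has density $k(u-\ell_j(a))$ whenever $a\in A_j$. The encoder is therefore additive. Regime (B) completes Theorem 4.4, and regime (A) gives Theorem 4.6(2). ∎

### 6.4 Proof of Theorem 4.3

Draw all parameters independently from $\mathcal N(0,1)$. We prove almost sure statements for all wide patterns simultaneously, whether or not their regions are empty.

For a set $T$ of hidden units, let $f_{\pi,T}(v,\zeta)$ be obtained from $f_\pi$ by replacing the outputs of the units in $T$ with free variables $\zeta\in\mathbb R^T$.

Multiplying all biases by a scalar $t$ makes $g_\pi,h_\pi,f_\pi$ linear in $(v,t)$. Put
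$$E_{\pi\pi'}=\{(v,v',t)\in\mathbb R^{2q+1}:f_\pi(v,t)=f_{\pi'}(v',t)\}.$$
Call a triple *genuine* if $v=v'$ and all hidden layers agree. At a genuine triple, every unit on which $\pi$ and $\pi'$ differ has preactivation zero, since $\alpha\ne1$.

**Lemma 6.4.** *Almost surely, the following hold for all wide $\pi,\pi'$.*

- **(a)** *If $|T|\le q$, any $\min(n,q+|T|)$ columns of the linear part of $f_{\pi,T}$ are linearly independent.*
- **(b)** *The common zero set in $\mathbb R^q$ of any $k$ preactivations $g_{\pi,j}$ has dimension $q-k$, and is empty if $k>q$. Any $q_z$ of them have linearly independent $z$-gradients.*
- **(c)** *Every triple with $h^H_\pi(v,t)=h^H_{\pi'}(v',t)$ is genuine.*
- **(d)** *Either every triple of $E_{\pi\pi'}$ is genuine, or $\dim E_{\pi\pi'}=2q+1-n>0$. If $n\ge q+q_z$, every triple $((0,z),v',0)\in E_{\pi\pi'}$ is genuine.*

*Proof.* (a) Let $T_l$ and $T_{<l}$ be the parts of $T$ in layer $l$ and before it. Suppose $h^{l-1}$ is injective in $(v,\zeta_{T_{<l}})$. Layer $l$ has at least $2q+1-|T_l|\ge q+|T_{<l}|$ active units outside $T$. Their rows are independent of earlier layers, so their outputs almost surely determine $(v,\zeta_{T_{<l}})$. The units in $T_l$ give $\zeta_{T_l}$. By induction, $h^H$ is injective. Given the hidden parameters, the linear part of $f_{\pi,T}$ therefore has a density, and (a) follows.

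(b) Take $T=\emptyset$ above. Since $h_\pi^{l-1}$ is injective, the coefficients of the preactivations of layer $l$ have a joint density given the earlier layers. So the coefficients of all preactivations have a joint density, and they are in general position.

For (c) and (d) we use a simple fact. Let $M_1,\dots,M_k$ be fixed linear maps on a space of dimension $D$, and let $c_j$ be independent standard Gaussian vectors. Almost surely, the solution space of the equations $c_j\cdot M_jw=0$ either lies in some $\ker M_j$ or has dimension $D-k>0$. Indeed, each equation lowers the dimension by one, unless $M_j$ vanishes on the current solution space.

(c) Condition on the layers before $l$. Put $p=(h_\pi^{l-1}(v,t),t)$ and $p'=(h_{\pi'}^{l-1}(v',t),t)$. Agreement at unit $j$ of layer $l$ means
$$(W^l_j,b^l_j)\cdot(\pi_jp-\pi'_jp')=0.$$
Apply the fact to the at least $2q+1$ units active in $\pi$. Agreement at layer $l$ then implies $p=p'$ or $p=\alpha p'$. The units active in $\pi'$ likewise give $p=p'$ or $p'=\alpha p$. Since $\alpha^2\ne1$, we get $p=p'$ in every case. Now descend from $l=H$ to $l=1$.

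(d) Apply the fact to the rows of $W^{H+1}$, with every $M_j$ equal to $h^H_\pi(v,t)-h^H_{\pi'}(v',t)$, and use (c). Do this once on $\mathbb R^{2q+1}$, and once on the $(q+q_z)$-dimensional space of triples $((0,z),v',0)$. ∎

Almost surely no preactivation of any pattern vanishes identically, so the closures of the nonempty regions cover $\mathbb R^q$. Suppose now that the network is wide. By (a), each piece is injective. By (b), the boundaries of the regions lie in finitely many hyperplanes, none of which contains a fibre. So Lemma 6.1 applies.

**Probed sets.** For a set $I$ of patterns with nonempty regions, let $T(I)$ be the set of units on which they do not all agree. Fix $\pi\in I$. Every piece in $I$ has the form $f_{\pi,T(I)}(v,\zeta(v))$. If $|T(I)|\le\min(q,n-q)$, then $f_{\pi,T(I)}$ has an affine left inverse by (a). Its $s$-component is a probe for $I$. We apply this twice.

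**(F1)** *If $A_I\ne\emptyset$ and $\dim A_I>2q-n$, then $I$ is probed.*

For $\pi'\in I$ we have $\dim E_{\pi\pi'}\ge\dim A_I+1$, so by (d) all its triples are genuine. Thus $g_{\pi,j}$ vanishes on $f_\pi^{-1}(A_I)$ for every $j\in T(I)$. By (b), $|T(I)|\le q-\dim A_I\le\min(q,n-q)$.

**(F2)** *If $n\ge q+q_z$, and $B_\pi w=0$ for some $\pi\in I$ and some nonzero $w\in V_I$, then $I$ is probed.*

Here $w=f_\pi((0,z),0)$ with $z\ne0$. By (d), the $z$-gradients of $g_{\pi,j}$, $j\in T(I)$, are orthogonal to $z$. By (b), $|T(I)|<q_z\le\min(q,n-q)$.

**Part 3.** If $n>2q$, then (F1) gives (P1), and (d) with $t=0$ gives (P2). Apply Theorem 4.4.

**The impossibility statements.** Going far in two opposite generic directions gives nonempty regions whose patterns $\pi,\pi'$ differ at every unit of the first layer. For any wide pair of this kind, a genuine triple has $W^1v+tb^1=0$. It is therefore zero, since $(W^1,b^1)$ has rank $q+1$.

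By (c), the map $h^H_\pi(v,t)-h^H_{\pi'}(v',t)$ is injective on $\mathbb R^{2q+1}$. So, given the hidden parameters, the coefficients of the $n$ affine equations
$$f_\pi(s,z)=f_{\pi'}(s',z')\tag{10}$$
have a joint density. By Lemma 6.1, each solution forces $R_s=R_{s'}$ for every invariant encoder.

If $n\le2q$, append $2q-n$ independent Gaussian equations. The resulting unique solution has a density, so $s\ne s'$ almost surely. Thus no invariant encoder is faithful.

If $n\le q_s+2q_z$, set $q_s+2q_z-n$ coordinates of $(z,z')$ to zero. Solve (10) for $s'$ and the remaining coordinates of $(z,z')$, in terms of $s$. This gives $s'=Ms+c$, where the matrix $M$ has a density. Almost surely, $M$ is invertible and has no eigenvalue of modulus one.

The function $\psi(s)=R_s(D)$ satisfies $\psi(s)=\psi(Ms+c)$ and has bounded gradient. Iterating in both directions shows that $(M^{\mathsf T})^k\nabla\psi(s)$ is bounded over $k\in\mathbb Z$. Hence $\nabla\psi=0$, which proves part 1.

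**Existence in part 2.** Let $n>q_s+2q_z$. By (F1), if $I$ is not probed and $A_I\neq\emptyset$, then $\dim A_I<q_s$. So Lemma 6.3 applies with $\Delta$ a product of nonzero affine functions. Put $\chi(s)=\exp(-s\cdot s/2\rho^2)$ and
$$F=\sum_{I\text{ probed}}\omega_I\,\big((\Delta^M\chi)\circ L_I\big)+\sum_{I\text{ not probed}}\omega_I\sum_{J:\,J\cap I\ne\emptyset}p_J\,(\chi\circ L_J).$$
On $A_i$ only sets $I\ni i$ contribute, so $F=(\Delta^M\chi)\circ\ell_i$ there.

We check the growth of $F$. In the first sum, $\chi$ absorbs the polynomial $\Delta^M$. In the second, (F2) shows that $B_J$ is injective on $V_I$. Hence $D_I(x)^2+|L_Jx|^2\ge c|x|^2-C$, and the Gaussian factors absorb $p_J$. By (1),
$$|F(x+\iota t)|\le C_\rho(1+|t|)^Ce^{C|t|^2/\rho^2},$$
with $C$ independent of $\rho$. For large $\rho$, Lemma 6.2 applies.

Let $U\in\{0,1\}$ equal $1$ with probability $\frac12+\check F(X)/(2\|\check F\|_\infty)$. Then
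$$Q_{f(s,z)}(U=1)=\frac12+\frac{\Delta(s)^M\chi(s)}{2\|\check F\|_\infty}.$$
This does not depend on $z$ and is not constant in $s$. ∎

### 6.5 Proof of Theorem 4.5

**Part 1.** Let $T$ consist of $q$ units of the first layer, with invertible weight matrix $G$ and common zero $v_0=(s_0,z_0)$. Choose a nonempty region with $v_0\in\overline\Omega_\pi$. By Lemma 6.4(b), no other preactivation vanishes at $v_0$. So for small $v$,
$$f(v_0+v)=f(v_0)+f^0(v),\qquad f^0(v)=M\big(v,\max(Gv,\alpha Gv)\big),$$
where $M$ is the linear part of $f_{\pi,T}$.

Since $n<2q$, Lemma 6.4(a) gives a vector in $\ker M$ with nonzero first coordinate. Since $\alpha\ne1$, it can be written as $(v-v',G(v-\alpha v'))$. Thus two affine pieces of $f^0$ satisfy
$$M(v,Gv)=M(v',\alpha Gv'),$$
where $v=(s,z)$, $v'=(s',z')$ and $s\ne s'$. Rescale so that $|s-s'|>2C$.

Suppose the claim fails. Then there are $\sigma_k\to0$ and encoders of the stated accuracy whose leakage tends to zero. Put
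$$\psi_k(x)=P\big(|U-s_0-\sigma_ks|\le C\sigma_k\ \big|\ X=f(v_0)+\sigma_kx\big).$$
A subsequence converges weak-* in $L^\infty$ to some $\psi$ with values in $[0,1]$. The Gaussian smoothings of the $\psi_k$ then converge pointwise.

Since $f^0$ is positively homogeneous, $\psi$ defines a binary encoder that is invariant for $f^0$ at noise level one. Accuracy gives $R_s(\{1\})\ge2/3$ and $R_{s'}(\{1\})\le1/3$. The rows of $G$ have nonzero $z$-parts, so Lemma 6.1 applies to $f^0$. It gives $R_s=R_{s'}$, a contradiction.

**Part 2.** Put $J(y)=\{i:\operatorname{dist}(y,f(\overline\Omega_i))\le\kappa\}$. The sets $f(\overline\Omega_i)$ are closed convex polyhedra. For any subfamily, minimizing the largest $\ell_\infty$-distance from a point to its members is a linear program, so the minimum is attained. Hence, for small $\kappa$, the polyhedra indexed by a nonempty $J(y)$ have a common point.

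By injectivity of $f$, the corresponding closed regions also have a common point. Their patterns differ only on units whose preactivations vanish there. By Lemma 6.4(b), there are at most $q=n-q$ such units, so $J(y)$ is probed.

Use the encoder $U_0$ of Step 2 in Section 6.3 with this $J(y)$, with $\delta=0$, and with $\Sigma=CI$ for large $C$. When $J(y)$ is empty, use $L_1$. Suppose $|X'-f(s,z)|\le\kappa$. Then the selected probe is valid at $f(s,z)$, and the conditional law of $U_0$ given $X'$ is exactly $\mathcal N(s,C\sigma^2I)$. For small $\sigma$, the complementary event has probability at most $e^{-c/\sigma^2}$, uniformly in $(s,z)$. ∎
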